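# Exact entropy bounds for evolutionary algorithms on quadratic fitnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy theorem of Teytaud and Gelly [15] says that an algorithm whose epochs have $K$ possible outcomes needs about $d\log(1/\epsilon)/\log K$ epochs to locate an optimum in $[0,1]^d$ within distance $\epsilon$. This counts only the information in the position of the optimum. We show that a comparison-based algorithm must also pay for the shape of the fitness, and we compute the exact price for convex quadratics. Suppose that the eigenvalues of the Hessian are within a factor 2 of $a_1\ge\dots\ge a_d$, and put $a_{d+1}=\epsilon^2a_d$. Then $d\log(1/\epsilon)$ must be replaced by
$$\mathcal E=\tfrac12\sum_{1\le i<j\le d+1}\log(a_i/a_j).$$
In each fixed dimension, for every spectrum and every population size $\lambda\ge2$, the optimal number of epochs of best-of-$\lambda$ selection is $\mathcal E/\log\lambda+O(\log\mathcal E)$. For fixed $\lambda$, a deterministic algorithm reaches the leading term without knowing the spectrum. In particular, for $d\ge 2$ and condition number $\kappa$, the optimal number of comparisons is asymptotic to $d\log_2(1/\epsilon)+\frac12\lfloor (d+1)^2/4\rfloor\log_2\kappa$ as $\epsilon\to0$.

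## 1 Introduction

An algorithm guided by comparisons receives finitely many bits per epoch. Teytaud and Gelly [15] deduced a general lower bound from this. If epoch $i$ has $|K_i|$ possible outcomes, then precision $\epsilon$ with probability $1-\delta$ requires
$$\sum_i\log|K_i|\ \ge\ \log N(\epsilon)+\log(1-\delta),\tag{1}$$
where $N(\epsilon)$ is a packing number of the domain. Fournier and Teytaud [6] sharpened the left-hand side by counting sign patterns. The right-hand side is the same for a sphere as for a narrow valley. It cannot tell whether the effort spent on learning a metric, as in CMA-ES [7], is necessary.

Later bounds leave this question open. For quadratics with condition number $\kappa$, Dorn et al. [5] prove that $\Omega(d\min\{d,\sqrt\kappa\})$ exact fitness values are needed at high precision, extending a result of Yao [16]. This bound transfers to comparisons [14]. But $(d+1)(d+2)/2$ values determine a quadratic, so no bound obtained in this way can keep growing with $\kappa$. Lower bounds of order about $d^2$ are also known for nonsmooth convex functions [10, 17] and for binary queries on separating hyperplanes [2]. In the other direction, $O(d\sqrt\kappa\log(1/\epsilon))$ comparisons suffice [11], and cutting-plane methods use $d^2$ times logarithmic factors [13, 14, 18].

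We fix the dimension and determine the complexity with its leading constant, for each spectrum. We prove that:

- the term $\log N(\epsilon)$ in (1) can be replaced by $\mathcal E$, up to a logarithmic remainder (theorem 1). The ratio $\mathcal E/\log N(\epsilon)$ is unbounded in every dimension $d\ge2$;
- every successful algorithm implicitly learns the Hessian, up to a short list of candidates (corollary 2');
- selecting the best of $\lambda$ points attains the new bound, for every $\lambda$ (theorem 3 and corollary 4).

Here is the idea of the lower bound. Write the fitness as $x^THx-2b^Tx$. A comparison is the sign of a linear form in $(H,b)$, so the algorithm cuts the parameter space into polyhedral cones. On a cone where it succeeds, $H^{-1}b$ is nearly constant. If many such cones extended to singular matrices $H$, they would all have to pass through the region where $H$ is nearly singular and $H^{-1}b$ is bounded. That region is too small to hold them. So $H$ varies little on most pieces of the cones. A volume product inequality then bounds the probability of each piece by about $e^{-\mathcal E}$.

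Several ingredients come from earlier work. The counting of outcomes is from [15], and the use of hyperplane arrangements in this setting is from [6]. Nearly singular matrices are also the source of difficulty in [4, 5], through different arguments. Cutting a polytope into polylogarithmically many pieces is familiar from cap coverings [1]. Our algorithm is a conjugate direction method in the tradition of Powell [12], with the pivoting rule of the Cholesky factorization [8].

## 2 General framework

Let $D=[0,1]^d$. We write $|\cdot|$ for the Euclidean norm and $h_1\ge\dots\ge h_d$ for the eigenvalues of a symmetric matrix $H$. Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

A *profile* is a sequence $a=(a_1\ge\dots\ge a_d>0)$. The family $Fit(a)$ consists of the functions
$$fit(x)=(x-x^*)^TH(x-x^*),\qquad x^*\in D,\qquad a_i/2\le h_i\le 2a_i\ \text{ for all } i.$$
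They are defined on all of $\mathbb R^d$ and may be evaluated anywhere. Composing them with an increasing function changes no comparison.

For $0<\epsilon\le e^{-2}$, put $a_{d+1}=\epsilon^2a_d$ and define
$$\mathcal E(a,\epsilon)=\frac12\sum_{1\le i<j\le d+1}\log\frac{a_i}{a_j}
=d\log\frac1\epsilon+\frac12\sum_{p=1}^{d-1}p(d+1-p)\log\frac{a_p}{a_{p+1}}.\tag{2}$$
The first term on the right equals $\log N(\epsilon)$ up to an additive constant. The second term is the improvement over (1).

**The algorithms.** An algorithm draws a random seed. At epoch $i=1,\dots,n$:

1. it chooses finitely many points to visit, as a function of the seed and of $r_1,\dots,r_{i-1}$;
2. it receives an outcome $r_i$ in a finite set $K_i$. This outcome is any function of the seed, the earlier outcomes, and the signs of $fit(x)-fit(y)$ for all points $x,y$ visited so far.

The output $x_n$ is a function of the seed and of $r_1,\dots,r_n$. We write $\Lambda\ge1$ for a bound on the total number of visited points. In *best-of-$\lambda$ selection*, each epoch submits $\lambda$ points and $r_i$ is the index of a best one.

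**Which hypotheses are added.** The framework covers $(\mu,\lambda)$ and $(\mu+\lambda)$ selection, full ranking, and unbounded archives. It differs from that of [15] in two respects: the outcomes come from comparisons, and $\Lambda$ enters our bound through its logarithm. Both are needed. An arbitrary outcome could spell out the digits of $x^*$. A single epoch could select the best point of a fine grid, with $\log|K_1|\le d\log(\sqrt{a_1/a_d}/\epsilon)+C$, which can be far below $\mathcal E$.

**Classical facts used.**

- *Weyl's formula.* Under Lebesgue measure on symmetric matrices, the ordered eigenvalues have density proportional to $\prod_{i<j}(h_i-h_j)$.
- *Chebyshev's inequality for polynomials.* If a polynomial of degree at most $d$ is bounded by $M$ on an interval of length $\ell$, it is bounded by $M(4\ell'/\ell)^d$ on any interval of length $\ell'$ containing the first.
- *The Blaschke–Santaló inequality.* A symmetric convex body $F\subset\mathbb R^d$ and its polar $F^\circ$ satisfy $\mathrm{vol}(F)\,\mathrm{vol}(F^\circ)\le C$.
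- *Uniform finiteness* [3]. In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is bounded independently of the parameters.

## 3 Lower bounds with respect to the spectrum

Up to an additive constant, $fit(x)=x^THx-2b^Tx$ with $b=Hx^*$. We identify the fitness with $\theta=(H,b)\in\mathbb R^m$, where $m=d(d+3)/2$. Then $Fit(a)$ is a compact subset of $\mathbb R^m$ with positive volume. We first treat a random fitness.

**Spectral entropy lemma.** *Let $\theta$ be uniform on $Fit(a)$ and let $\mathcal E=\mathcal E(a,\epsilon)$. For every algorithm of section 2 and every $\alpha\in[\epsilon,1)$,*
$$P(|x_n-x^*|\le\epsilon)\ \le\ C\epsilon^{1/(4d)}+C\alpha+C\alpha^{-d}(\Lambda^2\mathcal E)^m\,e^{-\mathcal E}\prod_{i=1}^n|K_i|.$$

**Proof.** It suffices to prove this for a fixed seed. By scaling, assume $a_d=1$. Put $\Delta=\prod_{i=1}^d a_i$ and $\beta=\epsilon^{1/(2d)}$. We may assume $\beta\le1/32$, since otherwise the claim holds by increasing $C$. Let $D^+$ be the set of points within distance 2 of $D$. Call $\theta\in Fit(a)$ *successful* if $|x_n-x^*|\le\epsilon$.

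**Step 1: cutting the parameter space into simplicial cones.** Fix a sequence $r=(r_1,\dots,r_n)$. It determines the visited points. Each difference $fit(x)-fit(y)$ between two distinct visited points is a nonzero linear form in $\theta$. Take the kernels of these forms and the $m$ coordinate hyperplanes. They form an arrangement of $M\le\Lambda^2+m$ hyperplanes. By induction on the epochs, the set of $\theta\in\mathbb R^m$ that produce $r$ is, up to a null set, a union of chambers of this arrangement.

Subdivide these chambers barycentrically. That is, choose a ray in the relative interior of each nonzero face, and take one simplicial cone for each maximal chain of faces. A chain is determined by $m-1$ hyperplanes and $m$ choices of side, so there are at most $(2M)^m$ cones.

Doing this for every $r$ gives at most $C\Lambda^{2m}\prod_i|K_i|$ disjoint open simplicial cones, which cover $\mathbb R^m$ up to a null set. On each cone the output is a fixed point $\hat x$. The points of a cone are written uniquely as
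$$\theta=\sum_{j=1}^m t_j\zeta_j,\qquad t_j>0,\qquad \|\zeta_j\|_1=1.$$
Each cone lies in an orthant, so $\sum_jt_j=\|\theta\|_1$. Let $X_j$ be the matrix part of $\zeta_j$.

**Step 2: two volume estimates.** Put $W=\Delta\prod_{i=1}^d a_i^{d-i+1}$. We claim that
$$\mathrm{vol}(Fit(a))\ge cW.\tag{3}$$
For fixed $H$, the admissible vectors $b$ have volume $\det H\ge c\Delta$. Restrict $h_i/a_i$ to the interval $[1+\frac{d-i}d,\ 1+\frac{d-i}d+\frac1{2d}]$. Then $h_i-h_j\ge a_i/(2d)$ for $i<j$, and Weyl's formula gives (3).

Next define a larger set, which reaches the singular matrices, and a weight on it:
$$\Omega=\{(H,b):\ 0<h_i\le4a_i\text{ for all }i,\ H^{-1}b\in D^+\},\qquad w(\theta)=\Big(\frac\Delta{\det H}\Big)^{3/2}.$$
Set $w=0$ outside $\Omega$. Integrate over $b$ first, then use Weyl's formula with $h_i-h_j\le h_i$. This gives
$$\int w\ \le\ C\Delta^{3/2}\prod_{i=1}^d\int_0^{4a_i}h^{d-i-1/2}\,dh\ \le\ CW.\tag{4}$$

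**Step 3: successful points rarely see a singular matrix.** Call $\theta\in Fit(a)$ *long in direction $j$* if, in its cone,
$$t_j\,\|H^{-1/2}X_jH^{-1/2}\|_{op}\ge1 .$$
We show that
$$P(\theta\text{ is successful and long in some direction})\le C\sqrt\beta.\tag{5}$$

Fix a cone, an index $j$, and all coordinates except $t=t_j$. This defines a half-line $\theta(t)$, $t>0$, in the cone. Let $E$ be the set of $t$ for which $\theta(t)$ is successful and long in direction $j$. It is enough to prove
$$\mathrm{length}(E)\le C\sqrt\beta\int_0^\infty w(\theta(t))\,dt.\tag{6}$$
Indeed, integrating (6) over the other coordinates, summing over $j$ and over the disjoint cones, and applying (3) and (4) gives (5).

The real numbers $t$ for which $H(t)$ is positive definite form an open interval. For $t$ in this interval, the distance to the nearest endpoint is $1/\|H(t)^{-1/2}X_jH(t)^{-1/2}\|_{op}$. For $t\in E$ this distance is at most $t$, so a nearest endpoint is nonnegative.

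Split $E$ into two closed sets according to which endpoint is nearest. By uniform finiteness, one of them contains a closed interval $I$ of length at least $c\cdot\mathrm{length}(E)$. Let $t'\ge0$ be the corresponding endpoint, and let $t''$ be the end of $I$ farthest from $t'$. From now on, parametrize the line by $s$, where $t=t'+s(t''-t')$. Then $I$ becomes $[1-\ell,1]$, and we may assume $0<\ell<1$. All points with $0<s\le1$ belong to the cone.

The eigenvalues of $H(1)^{-1/2}H(s)H(1)^{-1/2}$ have the form $1+(1-s)\mu_i$, where $|\mu_i|\le1$ and some $\mu_i$ equals $-1$. Hence, for $0<s\le1$,
$$0\prec H(s)\preceq2H(1),\qquad s^d\le\frac{\det H(s)}{\det H(1)}\le2^ds.\tag{7}$$

Let $x(s)=H(s)^{-1}b(s)$. By Cramer's rule,
$$Q(s)=\frac{\det H(s)}{\det H(1)}\,(x(s)-\hat x)$$
is a vector polynomial of degree at most $d$. On $[1-\ell,1]$ we have $|Q|\le2^d\epsilon$. Put $\ell'=\min(1,\ell/\beta)$. Apply Chebyshev's inequality to the component of $Q$ along each unit vector. On $[1-\ell',1]$ it gives
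$$|Q|\le2^d\epsilon\,(4/\beta)^d=(8\beta)^d.$$
By (7), $|x(s)-\hat x|\le1$ on the interval $J=[\max(1-\ell',8\beta),\,1]$. Also $\hat x$ is within $\epsilon$ of $D$. So for $s\in J$, the point $\theta(s)$ lies in $\Omega$, and $w(\theta(s))\ge cs^{-3/2}$ by (7).

If $\ell'\le1-8\beta$, then $\int_Js^{-3/2}ds\ge\ell'=\ell/\beta$. Otherwise $J=[8\beta,1]$ and $\int_Js^{-3/2}ds\ge(8\beta)^{-1/2}$. In both cases the integral is at least $\ell/\sqrt{8\beta}$. Multiplying by $|t''-t'|$ proves (6).

**Step 4: given $H$, the cone usually locates the optimum.** Put $R=\epsilon/\alpha\le1$. For a cone and a positive definite $H$, let $\Phi$ be the convex set of $x$ such that $(H,Hx)$ is in the cone. Call a point $(H,b)$ of the cone *wide* if $\Phi$ is not contained in the closed ball $B(\hat x,R)$. We show that
$$P(\theta\text{ is successful and wide})\le C\alpha.\tag{8}$$

Fix $H$. Suppose that $\Phi\not\subset B(\hat x,R)$ and that $S=\Phi\cap D\cap B(\hat x,\epsilon)$ is nonempty. By convexity, $\Phi$ contains a point $z$ with $|z-\hat x|=R$. Consider the sets $(1-s)S+sz$ for $s=0,3\alpha,6\alpha,\dots$ with $s\le1/2$. They lie in balls of radius $\epsilon$ whose centers are at least $3\epsilon$ apart, so they are disjoint. There are at least $1/(6\alpha)$ of them, all contained in $\Phi\cap D^+$, and each has volume at least $2^{-d}\mathrm{vol}(S)$.

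Thus $\mathrm{vol}(S)\le C\alpha\,\mathrm{vol}(\Phi\cap D^+)$. The sets $\Phi$ of different cones are disjoint, and $x^*$ is uniform on $D$ given $H$. Summing over the cones proves (8).

**Step 5: cutting the cones into boxes.** On $Fit(a)$ we have $\|\theta\|_1\le T:=Ca_1$. Put $u=\epsilon a_1^{-m}$. In each simplex $\{t_j>0,\ \sum_jt_j\le T\}$, the points with some $t_j<uT$ occupy a fraction at most $m^2u$ of the volume. Over all cones, these points have volume at most $m^2u(2T)^m\le C\epsilon$. Since $W\ge1$, (3) gives
$$P(\min_jt_j<uT)\le C\epsilon.\tag{9}$$

Put $\gamma=1/(2m)$. Cut each cone into the *boxes*
$$(1+\gamma)^{k_j}\le t_j<(1+\gamma)^{k_j+1}\quad(1\le j\le m),\qquad k\in\mathbb Z^m.$$
Keep only the boxes that meet $\{uT\le t_j\le T\text{ for all }j\}$. Since $\log(1/u)\le C\mathcal E$, we keep at most $C(\Lambda^2\mathcal E)^m$ boxes for each sequence $r$.

Two points of the same box satisfy $|t'_j-t_j|\le\gamma t_j$ for all $j$. So if a box contains a point $(H_0,b_0)\in Fit(a)$ that is long in no direction, then
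$$H_0/2\preceq H\preceq2H_0\quad\text{for every }(H,b)\text{ in the box}.\tag{10}$$

**Step 6: the probability of one box.** Call $\theta$ *good* if it is successful, not wide, and long in no direction. Let $\Pi$ be a box containing a good point $(H_0,b_0)$. Let $Z$ be the closure of $\Pi-\Pi$, and let
$$F=\{y\in\mathbb R^d:\ (0,y)\in Z\}.$$
This is a symmetric convex body. For each $H$, the set of $b$ with $(H,b)\in\Pi$ lies in a translate of $F$.

For every $\theta\in\Pi$, the set $\theta+Z$ stays in the cone. So if $(H,b)\in\Pi$ is good and $y\in F$, both points $H^{-1}(b\pm y)$ lie in $B(\hat x,R)$, and hence $|H^{-1}y|\le R$. Let $v$ be a unit eigenvector of $H_0$ for its smallest eigenvalue $h$, which is at most 2. We obtain
$$H^{-1}v\in RF^\circ\quad\text{for every good }(H,b)\in\Pi.$$

Change variables from $H$ to $Y=H_0^{1/2}H^{-1}H_0^{1/2}$. By (10), the eigenvalues of $Y$ lie in $[1/2,2]$, so
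$$dH=(\det H_0)^{(d+1)/2}(\det Y)^{-(d+1)}\,dY\le C\Delta^{(d+1)/2}\,dY.$$
In an orthonormal basis ending with $v$, the last column of $Y$ is
$$Yv=\sqrt h\,H_0^{1/2}H^{-1}v\ \in\ \sqrt h\,R\,H_0^{1/2}F^\circ .$$
This set has volume at most $CR^d\Delta^{1/2}\mathrm{vol}(F^\circ)$. The remaining entries of $Y$ are bounded by 2. By the Blaschke–Santaló inequality, the good points of $\Pi$ therefore have volume at most
$$CR^d\Delta^{(d+2)/2}\,\mathrm{vol}(F^\circ)\,\mathrm{vol}(F)\le CR^d\Delta^{(d+2)/2}.$$
By (3), their probability is at most
$$C\alpha^{-d}\epsilon^d\prod_{i=1}^d a_i^{-(d/2+1-i)}=C\alpha^{-d}e^{-\mathcal E},$$
where the equality is (2) with $a_d=1$. Sum this over the boxes kept in step 5, and add (5), (8) and (9). □

The worst-case form follows.

**Theorem 1: spectral entropy theorem.** *Let $a$ be a profile, $0\le\delta<1$ and $0<\epsilon\le c(1-\delta)^{4d}$. Put $\mathcal E=\mathcal E(a,\epsilon)$. Suppose that an algorithm visits at most $\Lambda$ points and satisfies $P(|x_n-x^*|\le\epsilon)\ge1-\delta$ for every fitness in $Fit(a)$. Then*
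$$\sum_{i=1}^n\log|K_i|\ \ge\ \mathcal E+(d+1)\log(1-\delta)-\frac{d(d+3)}2\log(\Lambda^2\mathcal E)-C.$$

**Proof.** The success probability is also at least $1-\delta$ for a uniform fitness. In the lemma, take for $\alpha$ a small constant multiple of $1-\delta$. If $c$ is small enough, then $\alpha\ge\epsilon$ and the first two terms sum to at most $(1-\delta)/2$. The third term is then at least $(1-\delta)/2$. Take logarithms. □

**Corollary 2 (number of comparisons and of selections).** *Under the same hypotheses, best-of-$\lambda$ selection with $\lambda\ge2$ needs at least*
$$\frac{\mathcal E}{\log\lambda}-C_\delta\log\mathcal E$$
*epochs, where $C_\delta$ depends only on $d$ and $\delta$. Pairwise comparisons obey this bound with $\lambda=2$.*

**Proof.** We may assume $n\le2\mathcal E$, since the claim is immediate otherwise. Apply theorem 1 with $|K_i|=\lambda$ and $\Lambda=2\mathcal E\lambda$. For a uniform fitness, a tie between distinct points has probability zero. So in the lemma a comparison can be counted as having two outcomes. □

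**Corollary 2' (the Hessian is learned).** *For every algorithm, the seed and the outcomes determine a list of at most $C(\Lambda^2\mathcal E)^m$ matrices with the following property. For a uniform fitness in $Fit(a)$, outside an event of probability $C\epsilon^{1/(4d)}$, success implies that $H_0/2\preceq H\preceq2H_0$ for some $H_0$ in the list.*

**Proof.** Consider the boxes kept for the observed sequence $r$. From each box containing a point of $Fit(a)$ that is long in no direction, list the matrix of one such point. Then use (5), (9) and (10). □

When $\Lambda$ is polynomial in $\mathcal E$, the size of this list is polylogarithmic in the condition number and in $1/\epsilon$.

## 4 Convergence rate of selection-based algorithms: why the bound is exact

Equation (2) can be written $\mathcal E=\sum_{p=1}^dp(d+1-p)\log\sqrt{a_p/a_{p+1}}$. This suggests an algorithm with $d$ phases. Between the levels $a_p$ and $a_{p+1}$, the fitness looks like a valley with $p$ steep directions. Its floor is spanned by $d+1-p$ points, and each of them has $p$ coordinates to refine.

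**Theorem 3: matching upper bound.** *Let $\lambda\ge2$ and $0<\epsilon\le e^{-2}$. There are deterministic best-of-$\lambda$ algorithms that return a point $x$ with $fit(x)\le\epsilon^2h_d$, and hence $|x-x^*|\le\epsilon$, within the following numbers of epochs.*

*(a) If the profile $a$ is given, then for every fitness in $Fit(a)$, with $\mathcal E=\mathcal E(a,\epsilon)$,*
$$n\le\frac{\mathcal E}{\log\lambda}+C\log\mathcal E.$$

*(b) If nothing is known about $H\succ0$, then for every $x^*\in D$, with $\mathcal E=\mathcal E((h_1,\dots,h_d),\epsilon)$,*
$$n\le\frac{\mathcal E}{\log\lambda}+C\Big(\sqrt{\mathcal E}+\frac{\mathcal E}{\log(1/\epsilon)}\Big).$$

**Proof.** Scaling the fitness changes no outcome, so assume $h_1=1$. In this proof, $\langle u,v\rangle=u^THv$. The norm $\|\cdot\|$, distances and orthogonality refer to this inner product. We use two kinds of epochs.

- A *line search* takes a point $y$, a vector $u$ and a radius $s$. It submits the points $y-tu$, where $t$ runs over the midpoints of $\lambda$ equal subintervals of $[-s,s]$. The selected $t$ is a midpoint nearest to $\langle u,y-x^*\rangle/\|u\|^2$.
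- A *length test* with tolerance $\omega$ takes vectors $v,v'$. It compares $Tv$ with $Tv'$ for $T=2\sqrt d/\omega$, filling the population with copies. Since $\sqrt{fit(Tv)}/T=\|v-x^*/T\|$ is within $\omega/2$ of $\|v\|$, the vector declared longer has norm at least that of the other minus $\omega$.

**Step 1: pivots.** The algorithm chooses the coordinate vectors one at a time. Relabel them $e_1,\dots,e_d$ in the order chosen. Put
$$V_p=\mathrm{span}(e_1,\dots,e_p),\qquad g_p=\max_{j\ge p}\mathrm{dist}(e_j,V_{p-1}).$$
The sequence $g_p$ is nonincreasing. Each choice will satisfy $\mathrm{dist}(e_p,V_{p-1})\ge g_p/2$. If the first $p-1$ choices do, then
$$\sqrt{h_p/d}\le g_p\le C\sqrt{h_p}.\tag{11}$$

For the first inequality, the orthogonal complement of $V_{p-1}$ has dimension $d-p+1$. On it, $\|x\|=\mathrm{dist}(x,V_{p-1})\le\sqrt d\,g_p|x|$. The min-max principle gives $h_p\le dg_p^2$.

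For the second, let $e_j$ attain $g_p$. The Gram matrix of $e_1,\dots,e_{p-1},e_j$ factors as $L\Sigma L^T$. Here $\Sigma$ is diagonal with entries at least $g_p^2/4$, and $L$ is unit lower triangular with entries bounded by 2. Thus $\|L^{-1}\|_{op}\le C$, and the smallest eigenvalue of this principal submatrix of $H$ is at least $cg_p^2$. Interlacing gives $h_p\ge cg_p^2$.

Set $g_{d+1}=\epsilon g_d$ and $h_{d+1}=\epsilon^2h_d$, so that (11) also holds for $p=d+1$.

**Step 2: the invariant.** Let $B\ge10\sqrt d$ be a sufficiently large constant depending only on $d$. Let $G=\mathcal E$ in case (a), and $G=\log(1/\epsilon)$ in case (b). In both cases $G\ge2$. Put
$$\xi=\frac1{8dB^2\lambda G},\qquad q=\frac{1+1/G}\lambda.$$
At the start of phase $p$, for $1\le p\le d$, the algorithm holds:

1. a number $\sigma_p$ with $g_p/B\le\sigma_p\le Bg_p$;
2. a basis $u_1,\dots,u_p$ of $V_p$ with $1/(2B)\le\|u_i\|\le2B$, and $|\langle u_i,u_k\rangle|\le\xi\|u_i\|\|u_k\|$ for $i\ne k$;
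3. points $y_0\in V_p$ and $y_j\in e_j+V_p$ for $j>p$, all within distance $(d+1)g_p$ of $x^*$.

To start, note that $d^{-1/2}\le g_1\le1$. Choose $e_1$ by a tournament of length tests with tolerance $1/(10d^{3/2})$, so that $\|e_1\|\ge0.9g_1$. Take $\sigma_1=1$, $u_1=e_1$, $y_0=0$ and $y_j=e_j$.

**Step 3: one round.** For each of the $d+1-p$ points $y$, write the orthogonal projection of $y-x^*$ on $V_p$ as $\sum_iz_iu_i$. The algorithm maintains a number $s$ that bounds all the $|z_i|$. By the invariant, it can start the phase with $s=3(d+1)B^2\sigma_p$.

In one round, for each point $y$, it performs the $p$ line searches $(y,u_i,s)$ and obtains $t_1,\dots,t_p$. It then replaces $y$ by $y-\sum_it_iu_i$. By item 2,
$$\Big|\frac{\langle u_i,y-x^*\rangle}{\|u_i\|^2}-z_i\Big|\le4dB^2\xi s=\frac s{2\lambda G}.$$
Some midpoint is within $s/\lambda$ of $z_i$. So the selected one satisfies $|t_i-z_i|\le s/\lambda+s/(\lambda G)=qs$. A round thus costs $p(d+1-p)$ epochs and replaces $s$ by $qs$.

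**Step 4: passing to the next phase.** A phase will end only when
$$40dBs\le\xi g_{p+1}.\tag{12}$$
If $p=d$, this gives $\|y_0-x^*\|\le2dBs\le\epsilon\sqrt{h_d}$, by (11) and the choice of $B$. The algorithm returns $y_0$.

If $p<d$, put $v_j=y_j-y_0\in e_j+V_p$ for $j>p$. The projection of $v_j$ on $V_p$ has norm at most $4dBs\le\xi g_{p+1}/10$. The orthogonal part has norm $\mathrm{dist}(e_j,V_p)$. A tournament of length tests with tolerance $s$ therefore finds a vector $v=v_j$ with
$$0.9g_{p+1}\le\|v\|\le1.1g_{p+1},\qquad\mathrm{dist}(e_j,V_p)\ge0.8g_{p+1}.$$
Choose this $e_j$ as the next pivot and discard $y_j$. Step 5 will supply a number $\sigma_{p+1}$ satisfying item 1. Then $u_{p+1}=v/\sigma_{p+1}$ satisfies item 2.

The coordinates of $x^*$ and of each $e_k-x^*$ lie in $[-1,1]$. So each remaining point is within $2dBs+dg_{p+1}\le(d+1)g_{p+1}$ of $x^*$. This is item 3.

**Step 5: ending a phase.** In case (a), take $\sigma_{p+1}=\sqrt{a_{p+1}/a_1}$. It satisfies item 1 by (11). End the phase as soon as $40dB^2s\le\xi\sigma_{p+1}$, which implies (12). The number of rounds is at most
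$$k_p=1+\frac{\frac12\log(h_p/h_{p+1})+\log(C/\xi)}{\log(1/q)}.\tag{13}$$
In case (b), the last phase is handled in the same way, with $\sigma_{d+1}=\epsilon\sigma_d$.

For $p<d$ in case (b), make a check after rounds $1,4,9,\dots$. The check tests each $v_j$ against $\tau e_1$ with tolerance $s$, where $\tau=90d^{3/2}Bs/\xi$. Recall that $1/(2\sqrt d)\le\|e_1\|\le1$.

- If some $v_j$ is declared longer, then $g_{p+1}\ge\tau/(2\sqrt d)-s-4dBs$. This implies (12), and the phase ends.
- Otherwise $g_{p+1}\le\tau+s\le2\tau$, and the phase continues.

With a suitable constant in (13), the second case is impossible after $k_p$ rounds. So the phase uses at most $(\sqrt{k_p}+1)^2$ rounds and $C\sqrt{k_p}$ tests.

It remains to find $\sigma_{p+1}$ in this case. Test the vector $v$ of step 4 against $2^{2-i}\sqrt d\,e_1$, with tolerance $s$, for integers $i\ge0$. It is declared shorter for $i=0$, and longer for all $i\ge\log_2(1/g_{p+1})+C$. Doubling followed by bisection finds, in $C\log\mathcal E$ tests, an $i$ such that $v$ is declared shorter at $i-1$ and longer at $i$. Then $\sigma_{p+1}=2^{-i}$ is within a factor $10\sqrt d$ of $g_{p+1}$.

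**Step 6: counting.** We have $\log(1/q)\ge\log\lambda-1/G\ge(\log\lambda)/4$. Hence
$$\frac1{\log(1/q)}\le\frac1{\log\lambda}+\frac CG,\qquad\frac{\log(C/\xi)}{\log(1/q)}\le C\log G.$$
Write $\mathcal E_H=\mathcal E((h_1,\dots,h_d),\epsilon)$. By (2) and (13),
$$\sum_{p=1}^dp(d+1-p)k_p\le\frac{\mathcal E_H}{\log\lambda}+C\Big(\frac{\mathcal E_H}G+\log G\Big).$$
In case (a), $|\mathcal E_H-\mathcal E|\le C$ and the tournaments cost $C$ epochs. In case (b), the additional rounds and tests cost $C\sqrt{\mathcal E}$ epochs. Substituting the value of $G$ proves both bounds. □

Corollary 2 and theorem 3(a) together give the exact complexity.

**Corollary 4 (optimal number of epochs).** *Fix $d$ and $\delta\in[0,1)$. For every profile $a$, every $\lambda\ge2$ and every $\epsilon\le c(1-\delta)^{4d}$, let $n^*$ be the least number of best-of-$\lambda$ epochs that ensures precision $\epsilon$ with probability $1-\delta$ on $Fit(a)$. Then*
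$$\Big|\,n^*-\frac{\mathcal E(a,\epsilon)}{\log\lambda}\,\Big|\le C_\delta\log\mathcal E(a,\epsilon).$$

By theorem 3(b), for fixed $\lambda$, neither randomization nor knowledge of the profile changes the leading term as $\epsilon\to0$.

## 5 Conditioning: which quadratics are the hardest?

Let $d\ge2$ and $a_1/a_d=\kappa$. For the profiles of the usual benchmarks, (2) gives the following values.

| Profile | $\mathcal E-d\log(1/\epsilon)$ |
|---|---|
| sphere ($\kappa=1$) | $0$ |
| discus (one large eigenvalue) | $\frac d2\log\kappa$ |
| cigar (one small eigenvalue) | $(d-1)\log\kappa$ |
| ellipsoid (geometric progression) | $\frac{d(d+4)}{12}\log\kappa$ |
| two levels, with $p$ large eigenvalues | $\frac{p(d+1-p)}2\log\kappa$ |

Two-level spectra are already known to slow down the $(1+1)$-ES with isotropic mutations [9]. The balanced one turns out to be the worst case for comparison-based algorithms as a whole. Put
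$$M_d=\max_pp(d+1-p)=\lfloor(d+1)^2/4\rfloor.$$

**Theorem 5: exact worst-case rates.** *Fix $d\ge2$, $\lambda\ge2$ and $\delta\in[0,1)$, and let $\epsilon\to0$. Consider best-of-$\lambda$ algorithms that succeed with probability $1-\delta$ on positive definite quadratics with $x^*\in D$.*

*(a) If $h_1/h_d\le\kappa$, the optimal number of epochs for $|x_n-x^*|\le\epsilon$ is, uniformly in $\kappa\ge4$,*
$$(1+o(1))\,\frac{d\log(1/\epsilon)+\frac12M_d\log\kappa}{\log\lambda}.$$

*(b) With no bound on the condition number, the optimal number of epochs for $\sqrt{fit(x_n)/h_1}\le\epsilon$ is*
$$(1+o(1))\,\frac{M_d\log(1/\epsilon)}{\log\lambda}.$$

**Proof.** Let $p_0=\lfloor(d+1)/2\rfloor$. Then $p_0\le d-1$ and $p_0(d+1-p_0)=M_d$.

(a) The upper bound follows from theorem 3(b) and (2). For the lower bound, apply corollary 2 to the profile with $p_0$ entries equal to $\kappa/4$ and the others equal to 1.

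(b) Put $\eta=1/\log(1/\epsilon)$. Take the profile with $p_0$ entries equal to 1 and the others equal to $4\epsilon^2/\eta^2$. On this family, the required accuracy implies $|x_n-x^*|\le\eta$. Corollary 2 at precision $\eta$ gives the lower bound.

For the upper bound, run the algorithm of theorem 3(b), again with $h_1=1$, and change its termination as follows. At a check where no $v_j$ is declared longer, we know that $\|y_0-x^*\|\le2dBs+2d\tau$. Return $y_0$ if this bound is at most $\epsilon$. In phase $d$, continue until $2dBs\le\epsilon$ and return $y_0$.

A phase $p<d$ now ends, or the algorithm stops, no later than the first check with $s\le c\,\xi\max(g_{p+1},\epsilon)$. So (13) holds with each $h_i$, $i\le d$, replaced by $\max(h_i,\epsilon^2)$, and with $h_{d+1}$ replaced by $\epsilon^2$. The logarithms telescope, giving at most $(1+o(1))\log(1/\epsilon)/\log\lambda$ rounds in total. Each round costs at most $M_d$ epochs.

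Throughout the run, $\log(1/s)\le O(\log(1/\epsilon))$. Also $g_{p+1}\ge s$ whenever $\sigma_{p+1}$ is searched for. So all the length tests together cost $o(\log(1/\epsilon))$ epochs. □

The functions $\sqrt{fit/h_1}$ in (b) are convex and 1-Lipschitz. Their best worst-case rate of linear convergence per comparison is therefore exactly $2^{-1/M_d}$. This agrees with the bound $2^{-1/d}$ of [15] for $d=2$ and is strictly slower for every $d\ge3$.

## 6 Conclusion

On convex quadratics, the packing number of the domain is only one part of the information that a comparison-based algorithm needs. The other part is an explicit function of the spectrum. Their sum $\mathcal E$ is a lower bound, up to a logarithmic remainder, for every way of turning comparisons into outcomes (section 3). Selecting the best of $\lambda$ points attains it up to $O(\log\mathcal E)$ epochs (section 4).

The results have three limits. The remainders and the threshold on $\epsilon$ depend on $d$, so the bounds do not describe moderate precision in very large dimension. The lower bound uses the freedom of each eigenvalue within a constant factor, and does not cover an exactly prescribed spectrum. The matching algorithm works in exact arithmetic and evaluates points outside $D$. For general convex Lipschitz functions, theorem 5(b) gives a lower bound, and we do not know the exact rate.
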